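# Small noise and prior-saturation points in minimal time problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a white noise of small variance $\varepsilon$ affects a prior-saturation point, where a time-optimal path of a single-input control-affine system leaves a singular arc along a bridge. The dimension is arbitrary and the noise may be degenerate. We assume that the deterministic optimal path is unique, alternates bang and singular arcs, reaches a smooth target boundary and satisfies explicit non-degeneracy conditions. We also assume that the noise acts across the switching surface at each prior-saturation point. The minimal expected time, truncated at a fixed deadline, then has the expansion $T+\varepsilon T_1-\Lambda_*\big(\sum_jK_j\big)\varepsilon^{4/3}+o(\varepsilon^{4/3})$. Each prior-saturation point contributes an explicit coefficient $K_j>0$, and $\Lambda_*>0$ is a universal constant defined by an optimal stopping problem. The last point up to which the singular arc can be tracked without loss at this order lies upstream of the deterministic one, at a distance of order $\varepsilon^{2/3}$ that we determine. A planar example illustrates the results.

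## 1 Introduction

We consider the minimal time problem for $\dot x=f(x)+ug(x)$ in $\mathbb R^n$, together with its noisy version
$$
dx=\big(f(x)+u\,g(x)\big)\,dt+\sqrt\varepsilon\,A(x)\,dB,\qquad |u|\le 1. \tag{1.1}
$$
When the singular control saturates, an optimal path typically has to quit the singular arc beforehand, along a bang arc called a *bridge* (see, *e.g.*, [14, 4, 5]). Bayen and Cots [3] characterize the point of departure, or *prior-saturation point*, by shooting equations in the plane. They also prove that the bridge is tangent there to the switching curve.

Because of this tangency, the bridge is at a distance of order $t^2$ from the switching curve at time $t$ after the departure. In the same time, noise displaces the state by $\sqrt{\varepsilon t}$. For a while, therefore, the noise decides on which side of the switching curve the state lies. This raises the question treated here: *in the presence of noise, where should one leave the singular arc, and what is the effect on the expected time?*

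Small-noise limits of value functions have a long history. Fleming [9] and Fleming and Souganidis [10] obtain expansions in integer powers of $\varepsilon$, in regions where the deterministic value function is strongly regular. For uniformly convex Hamiltonians, the sharp global rate $\varepsilon|\log\varepsilon|$ was established recently, see [6] and the references there. An early study of linear bang-bang problems with small noise is [8]. These results do not apply along singular arcs, where the Hamiltonian is not differentiable. We know of no earlier expansion across the end of such an arc.

Under Assumptions 2.1 and 2.2 below (uniqueness and non-degeneracy of an optimal path made of alternating bang and singular arcs), we obtain two results.

- We expand the minimal expected time, truncated at a deadline, up to $o(\varepsilon^{4/3})$ (Theorem 4.1). Each prior-saturation point produces a negative term of order exactly $\varepsilon^{4/3}$, so no expansion in integer powers exists. Keeping the deterministic switching rule forfeits this whole term (Proposition 4.3).
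- We locate the noisy counterpart of the prior-saturation point. It precedes the deterministic one by an explicit multiple of $\beta\,\varepsilon^{2/3}$, where $\beta>0$ is a second universal constant (Corollary 4.1).

Two classical ideas are used. The balance between Brownian motion and a parabola is the cube-root scaling of Chernoff [7], see also [11]. The decomposition of a monotone control into one stopping problem per level comes from singular stochastic control [2, 12, 1].

Section 2 contains the assumptions and the fields of extremals that surround the optimal path. Section 3 builds approximate solutions of the Hamilton–Jacobi–Bellman equation. The main results are proved in Section 4 and illustrated in Section 5.

## 2 Prior-saturation points and the noisy problem

The maps $f,g:\mathbb R^n\to\mathbb R^n$ and $A:\mathbb R^n\to\mathbb R^{n\times m}$, with $n\ge2$, are smooth and bounded, with bounded derivatives. The target $\mathcal T$ is closed and $x_0\notin\mathcal T$. Vector fields act on functions by $XF=\nabla F\cdot X$. The letters $c,C$ denote positive constants that may change from line to line.

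### 2.1 Pontryagin's Principle

Write $H_X(x,p)=p\cdot X(x)$. Along an extremal, the switching function $\phi=H_g$ satisfies
$$
\dot\phi=H_{[f,g]},\qquad \ddot\phi=H_{[f,[f,g]]}+uH_{[g,[f,g]]}.
$$
The singular control is $u_s=-H_{[f,[f,g]]}/H_{[g,[f,g]]}$. Singular extremals are the orbits of the Hamiltonian $H_s=H_f+u_sH_g$ in the set $\{H_g=H_{[f,g]}=0\}$.

**Assumption 2.1.** The deterministic problem has a unique time-optimal trajectory $\gamma:[0,T]\to\mathbb R^n$ from $x_0$ to $\mathcal T$. It has a normal extremal lift $(\gamma,p)$ with $H_f+uH_g=1$. There are times $0=e_0<a_1<e_1<\dots<a_N<e_N<a_{N+1}=T$, with $N\ge1$, such that:

(i) the extremal is singular on each $[a_j,e_j]$, and $H_{[g,[f,g]]}>0$ and $|u_s|<1$ there;

(ii) $\phi$ vanishes at no other time of $[0,T)$;

(iii) near $\gamma(T)$, the target is a closed domain with smooth boundary, and $p(T)$ is normal to $\partial\mathcal T$. Either $\phi(T)\neq0$, or $g$ is tangent to $\partial\mathcal T$ near $\gamma(T)$ and $\dot\phi(T)\ne0$.

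Let $\nu_j\in\{\pm1\}$ be the control on $(e_j,a_{j+1})$, and set $X_j=f+\nu_jg$. We call $x_e^j=\gamma(e_j)$, $1\le j\le N$, the *prior-saturation points* of $\gamma$. The reason why $\gamma$ leaves the singular arc plays no role below. Being optimal, $\gamma$ is injective.

### 2.2 Fields of extremals

We embed $\gamma$ in a field of extremals by the usual backward construction (see, *e.g.*, [15]). Define $W_N$ near $\gamma([e_N,T])$ by $X_NW_N=-1$ and $W_N=0$ on $\partial\mathcal T$.

Suppose that $W_j$ has been defined near $\gamma([e_j,a_{j+1}])$, with
$$
X_jW_j=-1,\qquad W_j(\gamma(t))=T-t,\qquad \nabla W_j(\gamma(t))=-p(t).
$$
Put $\Phi_j=-\nu_j\,gW_j$. Along each orbit of $X_j$, the covector $-\nabla W_j$ solves the adjoint equation, with switching function $\nu_j\Phi_j$. Hence, for $j\geq1$, we have at $x_e^j$
$$
\Phi_j=0,\qquad X_j\Phi_j=0,\qquad X_j^2\Phi_j=\kappa_j:=(1-\nu_ju_s)H_{[g,[f,g]]}>0 .
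$$
The second equality is the tangency of the bridge to the switching surface $\{\Phi_j=0\}$, as in [3, Theorem 4.1]. Set
$$
\lambda_j=g(gW_j)(x_e^j),\qquad s_j=|A^{\top}\nabla\Phi_j|(x_e^j).
$$
If $\lambda_j\ne0$, then $E_j=\{\Phi_j=X_j\Phi_j=0\}$ is a manifold of codimension two near $x_e^j$. A singular extremal passes through $(x,-\nabla W_j(x))$ for each $x\in E_j$. Denote by $\Pi_j(x,t)$ its position at time $t$.

**Assumption 2.2.** For $j=N,\dots,1$:

(i) $\lambda_j>0$ and $s_j>0$;

(ii) at each $(x_e^j,t)$ with $a_j-e_j\le t\le0$, the map $\Pi_j$ is an immersion and $g$ is transverse to its image.

A neighborhood of this segment is then mapped by $\Pi_j$ onto a hypersurface $S_j$. This hypersurface carries the covector $p$ of the singular extremals and the function $V_j(\Pi_j(x,t))=W_j(x)-t$. Both fields $f\pm g$ are transverse to $S_j$, since $|u_s|<1$. Define $U_j^\pm$ and a transverse coordinate $w_j$ by
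$$
(f\pm g)U_j^\pm=-1,\quad U_j^\pm|_{S_j}=V_j;\qquad X_jw_j=1,\quad w_j|_{S_j}=0 .
$$
The singular velocity is a strict convex combination of $f+g$ and $f-g$. Therefore $(f-\nu_jg)w_j<0$ near the singular arc.

**Lemma 2.1.** *One has $\nabla U_j^\pm=-p$ on $S_j$. Near $\gamma([a_j,e_j])$,*
$$
c\,w_j^2\le\mp\, gU_j^\pm\le C\,w_j^2,\qquad U_j^+-U_j^-=O(|w_j|^3).
$$

*Proof.* The Hamiltonian $H_s$ is homogeneous of degree one in $p$, so its flow preserves the form $p\cdot dx$. We have $p\cdot dx=-dW_j$ on $E_j$, and $p\cdot\dot x=1$ along the flow. Hence $p\cdot dx=-dV_j$ on $S_j$. Since also $p\cdot(f\pm g)=1$, the first claim follows.

Thus $-gU_j^\pm$ is the switching function of the bang extremals with $u=\pm1$ issued from $S_j$. It vanishes on $S_j$ with its first time derivative, and its second derivative there is $(\pm1-u_s)H_{[g,[f,g]]}$. This gives the two-sided bound. Finally, $U_j^+-U_j^-$ vanishes on $S_j$, and $(f+g)(U_j^+-U_j^-)=-2gU_j^-=O(w_j^2)$. $\square$

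We complete the induction by letting $W_{j-1}$ be the extension of $U_j^{\nu_{j-1}}$ along the preceding bang arc, by the equation $X_{j-1}W_{j-1}=-1$.

**Remark 2.1.** In the plane, $E_j$ is a point and $S_j$ is a piece of the singular locus. Assumption 2.2 (ii) then only says that $g\neq0$ on the singular arc. The condition $\lambda_j\neq0$ plays the role of the invertibility hypothesis [3, Assumption 4.2].

### 2.3 The noisy problem

An admissible control consists of a filtered probability space satisfying the usual conditions, an $m$-dimensional Brownian motion $B$, and a progressively measurable process $u$ with values in $[-1,1]$. Let $\tau$ be the first time at which the solution of (1.1) starting from $x_0$ meets $\mathcal T$. We fix a deadline $\bar T>T$ and set
$$
\mathcal V^\varepsilon=\inf_u\mathbb E[\tau\wedge\bar T].
$$
The deadline assigns a finite cost to the rare paths that miss the target. The expansions below do not depend on its value.

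Put $L=\frac12\operatorname{tr}(AA^\top\nabla^2)$ and $\mathcal L^u=f+ug+\varepsilon L$. By Lemma 2.1, $LU_j^+=LU_j^-$ on $S_j$. We can therefore define
$$
T_1=\sum_{j=0}^N\int_{e_j}^{a_{j+1}}LW_j(\gamma(t))\,dt+\sum_{j=1}^N\int_{a_j}^{e_j}LU_j^\pm(\gamma(t))\,dt .
$$
We also set
$$
K_j=\frac{s_j^{8/3}}{\lambda_j\,\kappa_j^{2/3}},\qquad
\ell_j=\Big(\frac{\varepsilon^2s_j^4}{\kappa_j}\Big)^{1/3},\qquad\text{so that}\quad \frac{\ell_j^2}{\lambda_j}=K_j\,\varepsilon^{4/3}. \tag{2.1}
$$
Assumptions 2.1 and 2.2 are in force throughout Sections 3 and 4.

## 3 Approximate solutions along the optimal path

We first add correctors of order $\varepsilon$, again by backward induction.

- Let $X_N\tilde W_N=-LW_N$, with $\tilde W_N=0$ on $\partial\mathcal T$.
- On $S_j$, let $(f+u_sg)\tilde V_j=-LU_j^\pm$, with $\tilde V_j=\tilde W_j$ on $E_j$.
- Let $(f\pm g)\tilde U_j^\pm=-LU_j^\pm$, with $\tilde U_j^\pm=\tilde V_j$ on $S_j$.
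- Let $\tilde W_{j-1}$ extend $\tilde U_j^{\nu_{j-1}}$ by the equation $X_{j-1}\tilde W_{j-1}=-LW_{j-1}$.

Comparing the second and third equations gives $g\tilde U_j^\pm=0$ on $S_j$. Write $W_j^\varepsilon=W_j+\varepsilon\tilde W_j$, $U_j^{\pm,\varepsilon}=U_j^\pm+\varepsilon\tilde U_j^\pm$ and $\Phi_j^\varepsilon=-\nu_jgW_j^\varepsilon$. Then $W_0^\varepsilon(x_0)=T+\varepsilon T_1$ and, for all $|u|\le1$,
$$
1+\mathcal L^uW_j^\varepsilon=(1-\nu_ju)\,\Phi_j^\varepsilon+O(\varepsilon^2). \tag{3.1}
$$
The same computation applies to $U_j^{\pm,\varepsilon}$. With Lemma 2.1 and $g\tilde U_j^\pm=O(|w_j|)$, it gives
$$
c(1\mp u)\,w_j^2-C\varepsilon^2\le1+\mathcal L^uU_j^{\pm,\varepsilon}\le C(w_j^2+\varepsilon^2). \tag{3.2}
$$

**Lemma 3.1.** *Let $F_N^\varepsilon=W_N^\varepsilon$. For $j<N$ there is a smooth function $F_j^\varepsilon$, affine in $\varepsilon$ and defined near $\gamma([e_j,e_{j+1}])$, which equals $W_j^\varepsilon$ near $\gamma([e_j,a_{j+1}])$ and $U_{j+1}^{\nu_{j+1},\varepsilon}$ near $x_e^{j+1}$. For all $|u|\le1$, the functions $Q_j=1+\mathcal L^uF_j^\varepsilon$ have the following properties.*

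*(i) For $j<N$, one has $-C\varepsilon^2\le Q_j\le C(w_{j+1}^2+\varepsilon^2)$ near $\gamma([a_{j+1},e_{j+1}])$.*

*(ii) For each small $r>0$ and all small $\varepsilon$, one has $Q_j\ge-C\varepsilon^2$ on a fixed neighborhood of $\gamma([e_j+r,a_{j+1}])$, the interior of $\mathcal T$ excluded. For $j=0$ one may take $r=0$.*

*Proof.* If $\nu_j=\nu_{j+1}$, use $U_{j+1}^{\nu_j,\varepsilon}$ along the whole singular arc. Then (i) is (3.2).

Otherwise, drop the index $j+1$. We pass from $U^{\nu_j,\varepsilon}$ to $\frac12(U^{+,\varepsilon}+U^{-,\varepsilon})$ on one interior subarc, and from this mean to $U^{-\nu_j,\varepsilon}$ on a later one. Each passage uses a function
$$
F=U^{\iota,\varepsilon}+\chi G,\qquad G=U^{-\iota,\varepsilon}-U^{\iota,\varepsilon},\qquad\chi=\tfrac12k^4,
$$
with $\iota=\nu_j$ for the first passage and $\iota=-\nu_j$ for the second. Here $k\in[0,1]$ is a smooth step function of $V$ on $S$, extended as a first integral of $f+\iota g$.

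Put $v=1-\iota u$. We have
$$
(f+ug)\chi=O(v),\qquad|\nabla\chi|+|\nabla^2\chi|\le C\sqrt\chi,\qquad G=O(|w|^3+\varepsilon|w|),\qquad\nabla G=O(w^2+\varepsilon).
$$
Moreover $(1-\chi)v+\chi(2-v)\ge v/4+\chi$. So (3.2) yields
$$
1+\mathcal L^uF\ge c\,(v+\chi)w^2-Cv\,(|w|^3+\varepsilon|w|)-C\varepsilon\sqrt\chi\,w^2-C\varepsilon^2 .
$$
For small $|w|$, Young's inequality bounds the right-hand side below by $-C\varepsilon^2$. The same estimates give the upper bound in (i).

For (ii), use (3.1) and $\Phi_j(\gamma(t))=|\phi(t)|>0$ in the interior of the bang arc. The end of the arc is covered by (i) if $j<N$. It is covered by the same positivity if $j=N$ and $\phi(T)\neq0$. In the remaining case, $gW_N$ and $g\tilde W_N$ vanish on $\partial\mathcal T$, and $\dot\phi(T)\neq0$. Hence $\Phi_N^\varepsilon\ge(c-C\varepsilon)W_N\ge0$ near $\gamma(T)$, outside the interior of $\mathcal T$. $\square$

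It remains to describe the mismatch $D_j^\varepsilon=F_j^\varepsilon-F_{j-1}^\varepsilon$ near $x_e^j$. When working at a single prior-saturation point, we drop the index $j$. We also suppose $\nu_j=1$, which is achieved by changing the signs of $g$ and $u$. We then write $X=f+g$ and $v=1-u$.

**Lemma 3.2.** *Near $x_e$ there are smooth functions $Z,y,k,q$ such that*
$$
Z=-(1+O(|w|))\,\Phi,\qquad XZ=-kw,\qquad c\,w^2\le y-Z\le C\,w^2,
$$
$$
D^\varepsilon=\tfrac12\,q\,y^2+O\big(\varepsilon(|y|+|w|)\big). \tag{3.3}
$$
*At $x_e$ one has $k=\kappa$, $gZ=\lambda$, $|A^\top\nabla Z|=s$ and $q=1/\lambda$.*

*Proof.* The differentials of $w$ and $\Phi$ are independent at $x_e$, so $E=\{w=\Phi=0\}$ locally. Hence $X\Phi=k_0w+\mu\Phi$ with smooth coefficients, and applying $X$ gives $k_0(x_e)=\kappa$. Let $X\omega=-\mu\omega$ with $\omega=1$ on $S$. Take $Z=-\omega\Phi$ and $k=\omega k_0$. Let $y$ be the first integral of $X$ that equals $Z$ on $S$. Since $X(y-Z)=kw$, the bounds on $y-Z$ hold.

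The function $W-U^+$ is a first integral of $X$. It vanishes with its gradient on $E$, and therefore on $\{y=0\}$. So it equals $\frac12qy^2$ with $q$ smooth. Apply $g$ twice at $x_e$. By Lemma 2.1, $g(gU^+)(x_e)=0$, so $\lambda=q(x_e)\lambda^2$. Finally, $\tilde W-\tilde U^+$ vanishes on $E=\{y=w=0\}$. $\square$

## 4 Effect of the noise at a prior-saturation point

### 4.1 Introduction to the boundary layer

We begin with an informal description. Measure $Z$ in units of $\ell$, and measure time in units of
$$
t_\varepsilon=(\varepsilon s^2/\kappa^2)^{1/3},\qquad\text{so that}\quad\ell=\kappa t_\varepsilon^2=s\sqrt{\varepsilon t_\varepsilon}.
$$
After the departure, $Z$ behaves like $z+b_t-t^2/2-\xi_t$, where $b$ is a Brownian motion and $\xi$ accumulates the use of the opposite control. By (3.1), this use saves an amount of time proportional to $\int Z\,d\xi$. Each increment of $\xi$ should thus be spent at a well-chosen stopping time.

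This motivates the following definitions. For a standard Brownian motion $b$, let
$$
h(z)=\sup_\vartheta\mathbb E\big(z+b_\vartheta-\vartheta^2/2\big)_+,\qquad
J(z)=\int_{-\infty}^zh,\qquad\Lambda(z)=J(z)-\frac{z^2}2\quad(z\ge0),
$$
where $\vartheta$ ranges over finite stopping times.

Recall that $\sup_t(b_t-at)$ is exponentially distributed with mean $1/(2a)$. Hence $b^*=\sup_t(b_t-t^2/2)\le\frac12+\sup_t(b_t-t)$ has an exponential tail, and $J$ is finite. By dominated convergence, $h(z)$ is approached by stopping times with finitely many values. Backward induction then shows that $h$ does not depend on the filtration with respect to which $b$ is a Brownian motion.

**Lemma 4.1.** *There is $\beta\in(0,5]$ such that $h(z)>z$ for $z<\beta$ and $h(z)=z$ for $z\geq\beta$. Consequently, $\Lambda$ is positive and strictly increasing on $[0,\beta]$, and it is constant on $[\beta,\infty)$.*

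*Proof.* The function $h$ is positive, $1$-Lipschitz and at least $z$. So $h(z)-z$ is continuous, nonnegative and nonincreasing, and it is positive at $0$. It suffices to prove $h(5)\le5$.

Let $Y_t=5+b_t-t^2/2$ and $\vartheta'=\vartheta\wedge2$. After time $2$ the drift of $Y$ is at most $-2$. Hence
$$
\mathbb E(Y_\vartheta)_+\le\mathbb E\Big[Y_{\vartheta'}+(Y_{\vartheta'})_-+\tfrac14\mathbf 1_{\vartheta'=2}\Big].
$$
For $t\le2$ we have $(Y_t)_-\le(|b_t|-3)_+\le(b_t^2-3t)^2/24$. Indeed, $|b_t|=3+a$ with $a\ge0$ implies $b_t^2-3t\ge3+6a$. Also $\frac14\mathbf 1_{\vartheta'=2}\le\vartheta'^2/4$. The right-hand side is therefore at most
$$
5+\mathbb E\Big[b_{\vartheta'}+\tfrac1{24}\big(b_{\vartheta'}^4-6\vartheta'b_{\vartheta'}^2+3\vartheta'^2\big)\Big].
$$
This equals $5$ by optional stopping. The last assertion follows from $\Lambda'(z)=h(z)-z$. $\square$

We set
$$
\Lambda_*=\Lambda(\beta)=\int_{\mathbb R}\big(h(z)-z_+\big)\,dz\in(0,\infty).
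$$

In [3, Definition 3.1], the prior-saturation point is the last point up to which following the singular arc is optimal. To carry this definition over, we introduce the *tracking feedback*
$$
u=-\nu_j\operatorname{sat}(w_j/\varepsilon),\qquad\operatorname{sat}(a)=\max\{-1,\min\{1,a\}\}. \tag{4.1}
$$
Here and below, locally defined functions are extended smoothly, with compact support, to $\mathbb R^n$.

**Definition 4.1.** Fix a small $r_0>0$, and let $\mathbf z=(z_1,\dots,z_N)\in[0,\infty)^N$. Let $\rho_j^{\mathbf z}$ be the first time $t\ge e_j-r_0$ at which $\Phi_j(x(t))\ge-z_j\ell_j$, capped at $e_j+r_0$. The class $\mathcal U_\varepsilon(\mathbf z)$ consists of the controls that obey (4.1) on each interval $[e_j-r_0,\rho_j^{\mathbf z}]$. They are unrestricted at all other times.

The choice $z_j=0$ means tracking the singular arc up to the deterministic switching surface.

### 4.2 Proof of the expansion

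We choose $R\ge1$, then a small $r\in(0,r_0/2)$, then a small $\delta\in(0,r)$, and finally let $\varepsilon\to0$. The constants $c,C$ do not depend on these parameters or on the control. Define
$$
\theta=\min\Big\{\tau,\ T+\delta,\ \inf\{t\;;\;|x(t)-\gamma(t\wedge T)|\ge\delta\}\Big\}.
$$
If $\theta=\tau$, then $\tau$ is close to $T$ and $F_N^\varepsilon(x(\tau))=0$.

Let $\rho_j$ be stopping times with values in $[e_j-r,e_j+r]$, and put $\rho_0=0$, $\rho_{N+1}=\theta$. Define the *gain* at the $j$-th prior-saturation point by
$$
I_j=-\int_{\rho_j\wedge\theta}^{(e_j+r)\wedge\theta}(1-\nu_ju)\,\Phi_j^\varepsilon\,dt .
$$
Apply Itô's formula to $F_j^\varepsilon$ on $[\rho_j\wedge\theta,\rho_{j+1}\wedge\theta]$. Let $M$ be the sum of the stochastic integrals, so that $\mathbb EM=0$. By (3.1), on $\{\theta=\tau\}$,
$$
\tau=T+\varepsilon T_1+M+\sum_{j=1}^N\big(D_j^\varepsilon(x(\rho_j))-I_j\big)+\int_{\mathcal O}Q\,dt+O(\varepsilon^2). \tag{4.2}
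$$
Here $\mathcal O=[0,\tau]\setminus\bigcup_j[\rho_j,e_j+r]$, and $Q=Q_j$ between $\rho_j$ and $\rho_{j+1}$. By Lemma 3.1, $Q\ge-C\varepsilon^2$ on $\mathcal O$.

Let $\Omega_\varepsilon$ be the event on which $M$, the process $\sqrt\varepsilon\int_0^tA\,dB$ and the martingale parts of the $w_j(x(t))$ are all bounded by $\varepsilon^{2/5}$ up to time $\bar T$. The exponential martingale inequality gives $\mathbb P(\Omega_\varepsilon^c)\le C\exp(-c\,\varepsilon^{-1/5})$.

**Lemma 4.2.** *Let $Y_j\le CR^2\varepsilon^{4/3}$ be integrable random variables such that $Y_j\le D_j^\varepsilon(x(\rho_j))-I_j$ on $\Omega_\varepsilon\cap\{\theta=\tau\}$. Then, for small $\varepsilon$ and uniformly in the control,*
$$
\mathbb E[\tau\wedge\bar T]\ge T+\varepsilon T_1+\sum_j\mathbb EY_j-C\varepsilon^2 .
$$

*Proof.* There is $c_\delta\in(0,\delta)$ such that, on $\Omega_\varepsilon$ and for small $\varepsilon$, either $\theta=\tau$ or $\tau\ge T+c_\delta$. Otherwise we could find sample paths with $\varepsilon\to0$ and $\limsup\tau\le T$ that leave the $\delta$-tube before $\tau$. By Ascoli's theorem and weak-* compactness of the controls, a subsequence would converge uniformly to a deterministic trajectory reaching $\mathcal T$ in time at most $T$. This trajectory must be $\gamma$, a contradiction.

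It follows that on $\Omega_\varepsilon$,
$$
\tau\wedge\bar T\ge T+\varepsilon T_1+M+\sum_jY_j-C\varepsilon^2 .
$$
Indeed, this follows from (4.2) when $\theta=\tau$. In the other case it holds because the right-hand side is at most $T+o(1)$. On $\Omega_\varepsilon^c$ the right-hand side is at most $C+|M|$, which contributes $o(\varepsilon^2)$ to the expectation. $\square$

The next lemma bounds the gain of an arbitrary control at one prior-saturation point.

**Lemma 4.3.** *Let $z$ be $\mathcal F_\rho$-measurable with values in $[0,R]$. Suppose that on $\Omega_\varepsilon\cap\{\rho<\theta\}$,*
$$
Z(x(\rho))\le(z+r)\ell,\qquad w(x(\rho))\ge-3\varepsilon^{2/5}.
$$
*Then, for small $\varepsilon$, there is a random variable $\hat I\ge0$, possibly on an extension of the probability space, such that $I\le\hat I$ on $\Omega_\varepsilon$ and*
$$
\mathbb E[\hat I\mid\mathcal F_\rho]\le K\varepsilon^{4/3}\big(J(z)+CrR^2\big).
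$$

*Proof.* For $\rho\le t\le(e+r)\wedge\theta$ we have $|x(t)-x_e|\le Cr$. Put $\xi_t=\int_\rho^tv$. On $\Omega_\varepsilon$, the identity $Xw=1$ gives
$$
w(x(t))\ge(t-\rho)-C\xi_t-C\varepsilon^{2/5}.
$$
The drift of $Z$ is $-kw-v\,gZ+O(\varepsilon)$. Let $\sqrt\varepsilon\,M'$ be its martingale part, started at $\rho$ and stopped at $(e+r)\wedge\theta$. We integrate, using $t-\rho\le2r$ and
$$
C\varepsilon^{2/5}(t-\rho)\le r(t-\rho)^2+C\varepsilon^{4/5}/r,\qquad\varepsilon^{4/5}=o(\ell).
$$
This gives
$$
Z(x(t))+C\varepsilon\le(z+2r)\ell-(1-Cr)\Big(\lambda\xi_t+\frac\kappa2(t-\rho)^2\Big)+\sqrt\varepsilon\,M'_t .
$$
Moreover $\langle M'\rangle_t\le(1+Cr)s^2(t-\rho)$.

Put $\kappa'=(1-C'r)\kappa$ and $\lambda'=(1-C'r)\lambda$, with $C'$ large. Let $\ell'\ge\ell$ and $t'_\varepsilon$ be the scales obtained by replacing $\kappa$ with $\kappa'$. By the Dambis–Dubins–Schwarz theorem [13, Chapter V],
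$$
\sqrt\varepsilon\,M'_t=\ell'\,b_{\vartheta(t)},\qquad\vartheta(t)=\frac{\langle M'\rangle_t}{s^2t'_\varepsilon}.
$$
Here $b$ is a Brownian motion for the time-changed filtration, whose initial $\sigma$-field contains $\mathcal F_\rho$. Therefore, on $\Omega_\varepsilon$,
$$
Z(x(t))+C\varepsilon\le\ell'\Big(z+2r+b_{\vartheta(t)}-\tfrac12\vartheta(t)^2\Big)-\lambda'\xi_t. \tag{4.3}
$$
By Lemma 3.2,
$$
I\le(1+Cr)\int\big(Z+C\varepsilon\big)_+\,d\xi. \tag{4.4}
$$
Let $t(a)$ be the first time at which $\lambda'\xi_t/\ell'$ exceeds $a$, capped at the end of the interval. Put $\vartheta_a=\vartheta(t(a))$, which is a stopping time of the time-changed filtration. Changing variables in (4.4), we find on $\Omega_\varepsilon$
$$
I\le\hat I:=(1+Cr)\frac{\ell'^2}{\lambda'}\int_0^\infty\Big(z+2r-a+b_{\vartheta_a}-\tfrac12\vartheta_a^2\Big)_+da .
$$
The conditional expectation of the integrand is at most $h(z+2r-a)$. The integral of this bound over $a\ge0$ is $J(z+2r)$. We conclude by (2.1), since $J\le CR^2$ and $h\le CR$ on $[0,R+1]$. $\square$

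We also need an estimate for the tracking feedback. While (4.1) is applied and $t\le\theta$, the drift of $w$ is at most $-c$ where $w\ge\varepsilon$, and at least $c$ where $w\le-\varepsilon$. If tracking starts at time $t_0$, it follows that on $\Omega_\varepsilon$,
$$
|w(x(t))|\le\max\big\{\varepsilon,\ |w(x(t_0))|-c(t-t_0)\big\}+2\varepsilon^{2/5}. \tag{4.5}
$$

For a control in $\mathcal U_\varepsilon(\mathbf z)$, we take for $\rho_j$ the projection of $\rho_j^{\mathbf z}$ onto $[e_j-r,e_j+r]$. Along $\gamma$, the function $\Phi_j$ is negative before $e_j$, because
$$
\Phi_j(\gamma(e_j-t))=-\lambda_j(1-\nu_ju_s)\,t+O(t^2),\qquad t\ge0, \tag{4.6}
$$
and it is positive after $e_j$. So for small $\delta$, on $\{\rho_j<\theta\}$ we have $\rho_j=\rho_j^{\mathbf z}$ and $\Phi_j(x(\rho_j))=-z_j\ell_j$. By (4.5) and Lemma 3.2, on $\Omega_\varepsilon\cap\{\rho<\theta\}$,
$$
|w(x(\rho))|\le3\varepsilon^{2/5},\qquad Z(x(\rho))=z\ell+o(\ell),\qquad
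D^\varepsilon(x(\rho))=\tfrac12\,q(x(\rho))\,z^2\ell^2+o(\ell^2). \tag{4.7}
$$

**Proposition 4.1.** *Uniformly over all controls,*
$$
\mathbb E[\tau\wedge\bar T]\ge T+\varepsilon T_1-\Lambda_*\sum_jK_j\,\varepsilon^{4/3}-o(\varepsilon^{4/3}).
$$
*Uniformly over $\mathcal U_\varepsilon(\mathbf z)$, the same bound holds with $\Lambda_*K_j$ replaced by $\Lambda(z_j)K_j$.*

*Proof.* For an arbitrary control, let $\rho$ be the first time $t\ge e-r$ at which $x(t)$ belongs to
$$
\mathcal C=\{w\ge0,\ Z\le R\ell\},
$$
capped at $e+r$. We have $Z(\gamma(e-r))>0$, $Z(\gamma(e+r))<0$ and $w(\gamma(e+r))>0$. So for small $\delta$ and $\varepsilon$, the point $x(\rho)$ lies on $\partial\mathcal C$ whenever $\rho<\theta$. On this event put $z=Z(x(\rho))_+/\ell$, and put $z=0$ elsewhere.

By (3.3) and Young's inequality, at $x(\rho)$,
$$
D^\varepsilon\ge(1-Cr)\frac{y^2}{2\lambda}-C\varepsilon w-C\varepsilon^2/r .
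$$
There are two cases.

- If $w=0$, then $y^2=Z^2\ge z^2\ell^2$.
- If $w>0$, then $z=R$ and $y^2\ge z^2\ell^2+cR\ell w^2$. The last term absorbs $C\varepsilon w$, up to an error $C\varepsilon^2/(R\ell)\le C\ell^2/R$.

In both cases, for small $\varepsilon$,
$$
D^\varepsilon(x(\rho))\ge\hat D:=K\varepsilon^{4/3}\Big(\frac{z^2}2-CrR^2-\frac CR\Big).
$$
Take $Y=(\hat D-\hat I)\mathbf 1_{\rho<\theta}$, with $\hat I$ given by Lemma 4.3. Since $J(z)-z^2/2\le\Lambda_*$,
$$
\mathbb EY\ge-K\varepsilon^{4/3}\big(\Lambda_*+CrR^2+C/R\big).
$$
Apply Lemma 4.2. Then let $\varepsilon\to0$, $r\to0$ and $R\to\infty$, in this order.

For a control in $\mathcal U_\varepsilon(\mathbf z)$, fix $R\geq\max(1,z_1,\dots,z_N)$ and use the times $\rho_j$ of (4.7). Lemma 4.3 applies with the constant $z=z_j$, and we may take $\hat D=K\varepsilon^{4/3}(z^2/2-CrR^2)$. Since $\Lambda(z)>0$, this gives $\mathbb EY\ge-K\varepsilon^{4/3}(\Lambda(z)+CrR^2)$. We conclude in the same way. $\square$

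**Proposition 4.2.** *For each $\mathbf z$ and each $\eta>0$, there are controls in $\mathcal U_\varepsilon(\mathbf z)$ such that, for small $\varepsilon$,*
$$
\mathbb E[\tau\wedge\bar T]\le T+\varepsilon T_1-\sum_jK_j\big(\Lambda(z_j)-2\eta\big)\varepsilon^{4/3}.
$$

*Proof.* We first define the control. Consider one prior-saturation point. By a Riemann sum approximation of $J(z)$, there are $a>0$ and stopping times $\vartheta_1,\dots,\vartheta_d$ of the natural filtration of $b$ such that
$$
\sum_{i=1}^da\,\mathbb E\Big[\big(z-ia+b_{\vartheta_i}-\vartheta_i^2/2\big)\mathbf 1_{\vartheta_i<\infty}\Big]\ge J(z)-\eta. \tag{4.8}
$$
The value $\vartheta_i=\infty$ is used to decline a negative payoff. After truncating and rounding up to shifted grids, we may suppose that the finite values of the $\vartheta_i$ lie in pairwise disjoint finite sets. We evaluate these stopping times on the Brownian motion
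$$
b_t=\frac{A^\top\nabla Z(x_e)}{s\sqrt{t_\varepsilon}}\cdot\big(B_{\rho^{\mathbf z}+t_\varepsilon t}-B_{\rho^{\mathbf z}}\big).
$$

The control starts with $u=\nu_0$. For each $j$, it follows (4.1) from $a_j-r$ to $\rho_j^{\mathbf z}$. From then until $a_{j+1}-r$, or indefinitely if $j=N$, it equals $\nu_j$, except for a pulse $u=-\nu_j$ of duration $a\ell/(2\lambda)$ at each finite time $\rho^{\mathbf z}+t_\varepsilon\vartheta_i$. Since $\ell=o(t_\varepsilon)$, the pulses do not overlap. The feedback (4.1) is Lipschitz, so the solution is well defined.

Next we check that on $\Omega_\varepsilon$ the paths converge uniformly to $\gamma$. Take any uniform limit of paths stopped at $\theta$, and argue arc by arc. On a bang arc, the limit has the same control as $\gamma$, because the total duration of the pulses is $O(\ell)$. After reaching $S_j$, it stays there by (4.5). Tangency to $S_j$ then forces the singular control, since $g$ is transverse to $S_j$. By (4.6), $\rho_j^{\mathbf z}\to e_j$. Finally, $X_N$ crosses $\partial\mathcal T$ transversally. Hence, for small $\varepsilon$, we have $\theta=\tau$ on $\Omega_\varepsilon$, and $x(\rho_j)\to x_e^j$ uniformly on that event.

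We now estimate the terms of (4.2). Let $\alpha_j$ be the first time after $a_j-r$ at which $|w_j|\le\varepsilon$. Until $\alpha_j$, the feedback (4.1) equals $\nu_{j-1}$, and $\alpha_j\le a_j+Cr$ on $\Omega_\varepsilon$. So by (3.1), $Q=O(\varepsilon^2)$ on $\mathcal O$ outside the intervals $[\alpha_j,\rho_j]$.

Under (4.1), the drift bounds for $w$ imply
$$
\mathcal L^u|w|^3\le-cw^2+C\varepsilon^2 .
$$
Itô's formula, stopped at $\theta$, gives $\mathbb E\int_{\alpha_j}^{\rho_j}w_j^2\,dt\le C\varepsilon^2$. By Lemma 3.1 (i), the contribution of $\int_{\mathcal O}Q$ to the expectation is at most $C\varepsilon^2$. By (4.7), the contribution of $D^\varepsilon(x(\rho))$ is $K\varepsilon^{4/3}(z^2/2+o(1))$.

It remains to evaluate the gain. The pulses take place in a window of length $O(t_\varepsilon)$ after $\rho$. In this window, on $\Omega_\varepsilon$, we have $\xi=O(\ell)$ and $w=t-\rho+O(\varepsilon^{2/5})$. Freezing the coefficient of the martingale part of $Z$ at $x_e$ produces an error $o(\ell)$ in $L^2$, by Doob's inequality. Thus
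$$
-\Phi^\varepsilon\big(x(\rho+t_\varepsilon t)\big)=\ell\big(z+b_t-t^2/2\big)-\lambda\,\xi_{\rho+t_\varepsilon t}+o(\ell),
$$
where the supremum of the error over the window is $o(\ell)$ in $L^1(\Omega_\varepsilon)$.

Each pulse increases $\lambda\xi$ by $a\ell$. If $P$ pulses occur, then
$$
I=\frac{\ell^2}{\lambda}\bigg[\sum_{i:\,\vartheta_i<\infty}a\big(z+b_{\vartheta_i}-\vartheta_i^2/2\big)-\frac{a^2P^2}2\bigg]+o(\ell^2)\quad\text{in }L^1(\Omega_\varepsilon).
$$
The sum of $P$ distinct positive integers is at least $P^2/2$. So (4.8) gives $\mathbb E[I\,\mathbf 1_{\Omega_\varepsilon}]\ge K\varepsilon^{4/3}(J(z)-\eta-o(1))$. Taking expectations in (4.2) completes the proof, the event $\Omega_\varepsilon^c$ being negligible. $\square$

We can now state the main result.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Then, as $\varepsilon\to0$,*
$$
\mathcal V^\varepsilon=T+\varepsilon T_1-\Lambda_*\sum_{j=1}^N\frac{s_j^{8/3}}{\lambda_j\,\kappa_j^{2/3}}\;\varepsilon^{4/3}+o(\varepsilon^{4/3}).
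$$
*Moreover, for every $\mathbf z\in[0,\infty)^N$,*
$$
\inf_{u\in\mathcal U_\varepsilon(\mathbf z)}\mathbb E[\tau\wedge\bar T]=T+\varepsilon T_1-\sum_{j=1}^N\Lambda(z_j)\,K_j\,\varepsilon^{4/3}+o(\varepsilon^{4/3}).
$$

*Proof.* The lower bounds are Proposition 4.1. The upper bounds follow from Proposition 4.2, with $z_j=\beta$ for the first statement. $\square$

**Corollary 4.1.** *The class $\mathcal U_\varepsilon(\mathbf z)$ contains controls that are optimal up to $o(\varepsilon^{4/3})$ if and only if $z_j\ge\beta$ for all $j$. On the $j$-th singular arc, the threshold level $\Phi_j=-\beta\ell_j$ is met at the point $\gamma(e_j-\Delta_j)$, where*
$$
\Delta_j=\frac{\beta\,s_j^{4/3}}{\lambda_j\,\kappa_j^{1/3}\,(1-\nu_ju_s)}\;\varepsilon^{2/3}+O(\varepsilon^{4/3}),
$$
*and $u_s$ is evaluated at time $e_j$.*

*Proof.* Combine Theorem 4.1, Lemma 4.1 and (4.6). $\square$

In this asymptotic sense, $\gamma(e_j-\Delta_j)$ is the prior-saturation point of the noisy problem.

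**Remark 4.1.** Taking $\mathbf z=0$ and no pulses in the proof of Proposition 4.2 amounts to following the deterministic plan. Its expected time is $T+\varepsilon T_1+o(\varepsilon^{4/3})$.

One might hope to recover the missing term by reacting whenever the noise pushes the state across the deterministic switching surface. This does not work.

**Proposition 4.3.** *Consider controls in $\mathcal U_\varepsilon(0)$ that, on each interval $[\rho_j^{0},e_j+r_0]$, take the value $-\nu_j$ whenever $\Phi_j<0$. Uniformly over these controls,*
$$
\mathbb E[\tau\wedge\bar T]\ge T+\varepsilon T_1-o(\varepsilon^{4/3}).
$$

*Proof.* All integrals are taken over $[\rho\wedge\theta,(e+r)\wedge\theta]$. By (4.3), on $\Omega_\varepsilon$ we have $\xi_t\le C\ell(1+b^*)$ at every time for which $Z>-C\varepsilon$. Hence
$$
\mathbb E\int v\,\mathbf 1_{Z>-C\varepsilon}\,dt\le C\ell .
$$
Where $Z>0$ we have $v=2$, so the drift of $Z$ is at most $-\lambda$. Since $Z(x(\rho))=0$ on $\{\rho<\theta\}$, Itô's formula for $Z_+^2$ gives
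$$
\mathbb E\int Z_+\,dt\le C\varepsilon\,\mathbb E\int\mathbf 1_{Z>0}\,dt\le C\varepsilon\ell .
$$
The right-hand side of (4.4) therefore has expectation $O(\varepsilon\ell)=o(\varepsilon^{4/3})$. By (4.7), $D^\varepsilon(x(\rho))=o(\varepsilon^{4/3})$ on $\Omega_\varepsilon\cap\{\rho<\theta\}$. Lemma 4.2 gives the result. $\square$

## 5 Illustration in the plane

We give a system with a saturation point for which the assumptions hold on an open set of initial conditions. Let
$$
P(x)=(3-x_1)\Big(\frac{x_1^2}6-x_2\Big),\qquad g=(P,1),\qquad f=(1,0)-g,\qquad A=(0,1)^\top,
$$
and $\mathcal T=\{x_1\ge2\}$. With $v=1-u$, the deterministic dynamics are $\dot x_1=1-vP$ and $\dot x_2=-v$.

The singular locus is $\{\partial_1P=0\}$, that is, the parabola $x_2=x_1^2/2-x_1$. On it,
$$
1-u_s=\frac{1-x_1}{1+(1-x_1)P}.
$$
Thus $u_s=0$ at the origin, and $(1,-\frac12)$ is a saturation point.

Take $x_0=(x_{0,1},x_{0,2})$ with $x_{0,2}>0$ small and $x_{0,1}<1-\sqrt{1+2x_{0,2}}$. Any trajectory reaching the target takes the time
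$$
2-x_{0,1}+\int vP\,dt=2-x_{0,1}+\int P\,|dx_2| .
$$
For $x_2>0$, the function $P(\cdot,x_2)$ has a unique minimum on $(-\infty,2]$. This minimum $\underline P(x_2)$ is negative and is attained on the left branch of the parabola. For $x_2<0$, the function $P(\cdot,x_2)$ is positive on $(-\infty,2]$.

Hence the unique optimal path uses $u=1$ up to the singular locus, follows it down to the origin, and then takes the bridge $u=1$ along $\{x_2=0\}$. The prior-saturation point is $x_e=(0,0)$. Multiplying $f$ and $g$ by a cutoff function with values in $[0,1]$, equal to $1$ near this path, makes them bounded. This only slows the other trajectories down, so uniqueness is preserved.

Here $W_1=2-x_1$, $\Phi_1=P$ and $U_1^+=2-x_1+\int_0^{x_2}\underline P$. The switching curve is $x_2=x_1^2/6$, which is tangent to the bridge at $x_e$.

The switching function equals $P-\underline P>0$ on the first arc before it meets the singular locus, and $P>0$ on the bridge after $x_e$. On the singular arc, $(1-u_s)H_{[g,[f,g]]}=\partial_1^2P=1-x_1>0$. Moreover $g\neq0$, $\kappa_1=1$ and $\lambda_1=s_1=3$. Assumptions 2.1 and 2.2 therefore hold, and Theorem 4.1 gives
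$$
\mathcal V^\varepsilon=T+\frac\varepsilon2\int_0^{e_1}\underline P'(\gamma_2(t))\,dt-3^{5/3}\Lambda_*\,\varepsilon^{4/3}+o(\varepsilon^{4/3}).
$$
By Corollary 4.1, the noisy prior-saturation point lies at the height $x_2\sim3^{1/3}\beta\,\varepsilon^{2/3}$ on the singular locus.

## 6 Conclusion

Under the non-degeneracy conditions of Section 2, the tangency between the bridge and the switching surface governs the response of the problem to noise. It moves the end of the singular arc upstream by a distance of order $\varepsilon^{2/3}$, and it creates a term of order $\varepsilon^{4/3}$ in the minimal expected time. Both effects are described, for all such systems and in every dimension, by one optimal stopping problem.

We have no closed form for $\beta$ or $\Lambda_*$. Point targets and state constraints, which occur in the MRI and fed-batch models of [3], lie outside our assumptions and would require a separate analysis near the final time. The case $s_j=0$, in which the noise is tangent to the switching surface, also remains open.
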